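# Locally Differentially Private Finding of Many Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ users holds $d$ real attributes, and an untrusted aggregator wants the minimum of every attribute under $\epsilon$-local differential privacy. Put $n=\epsilon^2N$. For one attribute with an $\alpha$-fat tail, the optimal error is $\tilde\Theta(n^{-1/2\alpha})$, so dividing the users among the attributes gives $\tilde O((d/n)^{1/2\alpha})$. We show that this can be far from optimal. For independent attributes the optimal error is $\tilde\Theta((n^{-1/2}+d/n)^{1/\alpha})$, so $\sqrt n$ minima can be found at the rate of one. More generally, we characterize the problem, up to logarithmic factors, for every copula, through a single quantity that measures how the lower tails are spread over the users. One mechanism, which takes one bit from each user and knows neither $\alpha$ nor the copula, is near-optimal for all copulas simultaneously. For independent attributes we also determine the optimal error for every number of rounds. With one round, the gain disappears.

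## 1 Introduction

Local differential privacy (LDP) lets an aggregator compute statistics without being trusted with anyone's data. Fukuchi, Yu, Haishima and Sakuma [9] studied the minimum in this model. They proved that it cannot be estimated consistently in the worst case. When the distribution function grows at least like $(x-x_{\min})^\alpha$, a condition they call $\alpha$-fatness, they proved that the optimal error is $\tilde\Theta(n^{-1/2\alpha})$ with $n=\epsilon^2N$.

An analyst seldom wants only one minimum. An experiment in [9], for example, estimates the minimum age of the customers in each of 19 product categories, and one customer may belong to several. In this paper we ask what $d$ minima cost when each user has one privacy budget for all of them.

For means, $d$ attributes cost $d$ times as many users, even when they are independent [8]. Minima behave differently. Only the users near the bottom of an attribute have anything to say about its minimum. If different attributes have different users at the bottom, then the $d$ problems hardly compete for the budget. The difficulty is that a user does not know at the outset in which attributes he or she is near the bottom.

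We obtain the following results.

**Hardness in the worst case.** If all attributes rank the users in the same order, no mechanism improves on the rate $(d/n)^{1/2\alpha}$.

**LDP mechanism with adaptiveness to the copula.** We give a mechanism that adapts to the dependence among the attributes, measured as follows. A *copula* is the law of a vector $U\in[0,1]^d$ with uniform marginals. The coordinate $U_j$ is the rank of a random user in attribute $j$.

**Definition 1 (Tail spread).** For $\gamma\in(0,1]$, let $S_\gamma=\{j:U_j\le\gamma\}$. The tail spread of the copula is
$$\kappa(\gamma)=\min_{\emptyset\ne T\subseteq[d]}\frac{\mathbb E\sqrt{|S_\gamma\cap T|}}{|T|}.$$

Every copula satisfies
$$\gamma/\sqrt d\ \le\ \kappa(\gamma)\ \le\ \min\{\gamma,\sqrt{\gamma/d}\}.\tag{1}$$
The comonotone copula $U_1=\dots=U_d$ attains the left side. The independence copula attains the right side within a factor $\sqrt2$ (Appendix A).

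**Utility analyses.** Fix any copula and a target error $\tau$, and let $C$ be the fatness constant. Our mechanism has error $O(\tau\ln 2d)$ with $\tilde O(\epsilon^{-2}\kappa(C\tau^\alpha)^{-2})$ users. Conversely, error below $\tau/40$ requires $\Omega(\epsilon^{-2}\kappa(C\tau^\alpha)^{-2})$ users, even for a fully interactive mechanism designed for that copula. We work out the resulting rates for independent attributes and for equicorrelated Gaussian copulas.

**Rounds of interaction.** For independent attributes, the optimal error with $r$ rounds is
$$\tilde\Theta\Big(\big(n^{-1/2}+(d/n)^{1-2^{-r}}\big)^{1/\alpha}\Big).$$

The proofs are in the appendices.

## 2 Preliminaries

We use the fully interactive model [8, 11]. Public coins are drawn at the outset. In each round, the users simultaneously send possibly empty messages. Each message is drawn from a distribution that depends on the sender's data, the public coins and the earlier rounds. The coins and messages form the *transcript* $Z$.

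**Definition 2 (Local differential privacy).** A mechanism is $\epsilon$-LDP if changing one user's data changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

The likelihood of a transcript factorizes over the users. Thus, relative to a fixed measure, $Z$ has density $\prod_i\lambda_i(z,x^{(i)})$ given the data $x^{(1)},\dots,x^{(N)}$, where $\lambda_i$ is the likelihood of the messages of user $i$. Privacy allows us to write
$$\lambda_i(z,x)=w_i(z)\big(1+(e^\epsilon-1)f_{i,z}(x)\big),\qquad 0\le f_{i,z}\le1,\tag{2}$$
where $w_i$ is the essential infimum of the functions $\lambda_i(\cdot,x)$.

Our mechanisms use a one-bit variant of the $\ell_2$ randomizer of Duchi, Jordan and Wainwright [7]. A user holds a vector $v$ with $\|v\|_2\le1$ and is assigned an independent public standard Gaussian vector $G$. The user sends $z\in\{-1,1\}$ with mean $\tanh(\epsilon/2)\|v\|_2\operatorname{sign}\langle G,v\rangle$. The aggregator records $\sqrt{\pi/2}\,zG/\tanh(\epsilon/2)$. To *query* a function $v(x)$ means to apply this procedure to a group of $M$ fresh users and average the records.

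**Notations.** Throughout, $0<\epsilon\le1$ and $n=\epsilon^2N\ge3$. In particular, $(e^\epsilon-1)^2\le3\epsilon^2$. We write $Pf=\int f\,dP$ and use the convention $0/0=0$. Implicit constants may depend on the fatness parameters, but not on $d$ or the copula. A tilde hides powers of $\ln n$.

## 3 Problem Setup

The users hold i.i.d. copies of $X\in[-1,1]^d$. Attribute $j$ has distribution function $F_j$, quantile function $F_j^*(u)=\inf\{x:F_j(x)\ge u\}$ and minimum $x_{\min,j}=\inf\{x:F_j(x)>0\}$.

We say that $X$ *has copula* $\mathcal C$ if $X_j=F_j^*(U_j)$ for all $j$, with $U\sim\mathcal C$. Every distribution has a copula. If it has several, our upper bounds hold with each of them.

We assume that each marginal is *$(\alpha,C)$-fat*, meaning that $F_j(x_{\min,j}+u)\ge\min\{1,Cu^\alpha\}$ for all $u>0$. Equivalently,
$$F_j^*(\gamma)-x_{\min,j}\le(\gamma/C)^{1/\alpha}\qquad(0<\gamma\le1).\tag{3}$$
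The definition in [9] asks for the inequality only for small $u$. On a bounded domain, this implies our version with a smaller $C$. In lower bounds we assume $C\ge2^{-\alpha}$; decreasing $C$ only enlarges the class.

The error of an estimate $\tilde x\in[-1,1]^d$ is
$$\mathrm{Err}=\mathbb E\max_j|\tilde x_j-x_{\min,j}|.$$
The *minimax error of a copula* is the infimum over $\epsilon$-LDP mechanisms of the supremum of $\mathrm{Err}$ over $(\alpha,C)$-fat marginals. Without privacy, the sample minima have error $O((\ln(2d)/N)^{1/\alpha})$ for every copula, by a union bound.

## 4 Algorithm

Divide $[-1,1]$ into $2^L$ cells. Let $c(x)=\min\{\lfloor2^{L-1}(x+1)\rfloor,2^L-1\}$ be the index of the cell containing $x$. Given $L$ and a confidence parameter $h>0$, set
$$R=\Big\lfloor\tfrac32\log_2d\Big\rfloor+1,\quad J=RL^2,\quad M=\lfloor N/J\rfloor,\quad \sigma=\sqrt{\frac{120J\,(h+\ln(2dJ))}{n}}.$$
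If $M=0$, the mechanism asks nothing and outputs $0$.

> **Algorithm 1: Sweep.** Input: cursors $a\in\mathbb Z^d$.
>
> 1. Let $A(x)=\{j:c(x_j)<a_j\}$. Set $\ell_j=0$ and $u_j=2^L$ for all $j$.
> 2. Repeat $L$ times:
>    - Set $k_j=(\ell_j+u_j)/2$ for all $j$.
>    - Query $v_j(x)=\mathbf 1\{c(x_j)<\min(a_j,k_j)\}/\sqrt{|A(x)|}$, $j\in[d]$, obtaining $\hat v$.
>    - For each $j$, set $u_j=k_j$ if $\hat v_j>\sigma$, and $\ell_j=k_j$ otherwise.
> 3. Return $\ell$.

> **Algorithm 2: Locally private finding of many minima.** Input: $L$ and $h$.
>
> 1. Set $m_j=2^L-1$ for all $j$.
> 2. For $s=1,2,4,\dots,2^{L-1}$, set all $a_j=2^L$ and repeat $R$ times:
>    - Let $\ell=\mathrm{Sweep}(a)$.
>    - For all $j$, set $m_j=\min(m_j,\ell_j)$ and $a_j=\min(a_j,\ell_j)-s$.
> 3. For each $j$, return the midpoint $\tilde x_j$ of cell $m_j$.

A sweep runs the thresholded binary search of [9] on all attributes at once. Each user divides a unit of $\ell_2$ weight among his or her *active* attributes $A(x)$, those whose values lie below the cursors. As the cursors move down, active sets shrink and each remaining attribute receives more weight.

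An attribute whose minimum is already nearly found can stay active and take weight from the others. The aggregator need not be able to recognize such attributes. Algorithm 2 therefore pushes every cursor $s$ extra cells to the left after each sweep. A cursor within $s$ cells of its minimum then reaches or passes it, and that attribute becomes inactive for everyone. The right value of $s$ depends on $\alpha$, $C$ and the copula, so all powers of two are tried.

## 5 Analyses

**Hardness in the worst case.** Without an assumption on the dependence, dividing the users among the attributes is near-optimal.

**Theorem 1.** *If $d\le n$, the minimax error of the comonotone copula is $\Omega((d/n)^{1/2\alpha})$.*

**Adaptive upper bounds and privacy of Algorithm 2.** For a general copula, the error is controlled by the tail spread.

**Theorem 2.** *Algorithm 2 is $\epsilon$-LDP. Suppose that the marginals are $(\alpha,C)$-fat. For every copula and every $\gamma\in(0,1]$ with $\kappa(\gamma)\ge4\sigma$,*
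$$\mathrm{Err}\le3R\max\{(\gamma/C)^{1/\alpha},2^{-L}\}+2e^{-h}.$$

We choose $L$ and $h$ according to whether a lower bound on $\alpha$ is available.

**Corollary 1.** *Suppose $\alpha\ge\alpha_0$, and let $L=h=\lceil\log_2(n)/\alpha_0\rceil$. There is a constant $c_1=c_1(\alpha_0)$ such that, for $n\ge C^2$,*
$$n\,\kappa(\gamma)^2\ge c_1\ln(2d)\ln^3n\quad\Longrightarrow\quad\mathrm{Err}\le5R(\gamma/C)^{1/\alpha}.$$

**Corollary 2.** *Let $L=h=\lceil\ln^2n\rceil$. There is an absolute constant $c_2$ such that, for $n\ge\max\{C^2,e^{2/\alpha}\}$,*
$$n\,\kappa(\gamma)^2\ge c_2\ln(2d)\ln^6n\quad\Longrightarrow\quad\mathrm{Err}\le5R(\gamma/C)^{1/\alpha}.$$

For $d=1$ we have $\kappa(\gamma)=\gamma$ and $R=1$, and we recover the two rates of [9].

**Lower bound for every copula.** Tail spread is also necessary. The next theorem applies to each copula separately, and the mechanism may know the copula, $\alpha$ and $C$.

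**Theorem 3.** *Fix any copula and any $\gamma\in(0,1]$ with $\kappa(\gamma)\le1/(140\sqrt n)$. For every $\epsilon$-LDP mechanism, there are continuous $(\alpha,C)$-fat marginals such that the distribution with this copula and these marginals has*
$$\mathrm{Err}\ge\tfrac1{40}(\gamma/C)^{1/\alpha}.$$

Corollary 2 and Theorem 3 differ by a polylogarithmic factor in the number of users and a factor $O(\ln2d)$ in the error. Evaluating $\kappa$ gives explicit rates.

**Corollary 3.** *Let $d\le n$. The following minimax errors are all attained by Algorithm 2 with the parameters of Corollary 2.*

1. *For independent, or merely pairwise independent, ranks: $\tilde\Theta((n^{-1/2}+d/n)^{1/\alpha})$. No copula has a better rate.*
2. *For the comonotone copula: $\tilde\Theta((d/n)^{1/2\alpha})$. No copula has a worse rate.*
3. *For the Gaussian copula with all correlations equal to a fixed $\rho\in(0,1)$, and $d=\lfloor n^\delta\rfloor$ with fixed $\delta\in(0,1)$: $n^{-g^*/\alpha+o(1)}$, where*
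$$g^*=\begin{cases}\frac12,&\delta\le\frac{1-\rho}2,\\[4pt]\Big(\sqrt{\rho(\frac12-\delta)}+\sqrt{(1-\rho)\delta}\Big)^2,&\frac{1-\rho}2\le\delta\le\frac{2-2\rho}{4-3\rho},\\[4pt](1-\delta)(1-\frac\rho2),&\delta\ge\frac{2-2\rho}{4-3\rho}.\end{cases}$$

At correlation $\rho$, therefore, $n^{(1-\rho)/2}$ minima can be found with the error exponent of one, and no larger power of $n$ can.

**Rounds of interaction.** Algorithm 2 uses interaction to tell the users where they are extreme. Some such interaction is unavoidable.

**Theorem 4.** *Let the attributes be independent and $d\le n$. Uniformly in $r\ge1$, the minimax error among $r$-round mechanisms is*
$$\tilde\Theta\Big(\big(n^{-1/2}+(d/n)^{1-2^{-r}}\big)^{1/\alpha}\Big).$$
*The upper bound needs no knowledge of $\alpha$ or $C$. The lower bound allows every user to speak in every round.*

With one round, independent attributes are as hard as comonotone ones. For $\alpha=1$ and $d=\sqrt n$, one, two and three rounds give errors $n^{-1/4}$, $n^{-3/8}$ and $n^{-7/16}$ up to logarithms. Reaching $\tilde O(n^{-1/2})$ takes $(1+o(1))\log_2\ln n$ rounds.

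## 6 Related Work

The minimum finding problem, the fatness condition and the thresholded binary search are taken from [9]. Aamand et al. [1] later showed that $\Theta(\log B/(\epsilon^2\gamma^2))$ users are necessary and sufficient for a sequentially interactive mechanism to find one quantile with rank error $\gamma$ on $B$ points. For $d=1$ their method has better logarithmic factors than ours. Applied separately to $d$ attributes, either method gives $\tilde O((d/n)^{1/2\alpha})$. We know of no better earlier bound for this problem.

Sparsity is known to help under LDP. Zhou et al. [16] estimate the mean of $k$-sparse vectors with $\ell_\infty$ error $\tilde\Theta(\sqrt{k/n})$. Barnes, Chen and Özgür [3] obtain the corresponding $\ell_2$ rate for Bernoulli products whose means sum to at most $k$. Setting $k=d\gamma$ in these rates suggests the term $d/n$ in Corollary 3. Both papers assume sparse data. Here the data are dense, the mechanism must create the sparsity, and the number of tails containing a user can vary arbitrarily among users.

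The weights $1/\sqrt{|A|}$ come from the weighted Gaussian mechanism for set union in the central model [10], for which Dick, Joseph and Raman [5] proved utility guarantees. Swanberg, Desfontaines and Haney [15] iterate that mechanism while deleting the items already found. Kamath et al. [12] similarly peel off heavy coordinates of product distributions. Our sweeps follow this idea. We add the cursor shift, which replaces deletion when finished attributes cannot be recognized, and the proof of near-optimality for every copula.

Our lower bounds use the transcript factorization as in [8, 11]. Conditioning on a small random revelation of the parameter is in the spirit of the pinning argument of Montanari [13]. We use the revelation to build a reference distribution from a stratified non-private sample. In Theorem 4, the use of Bessel's inequality follows [2, 3], and the sequence of levels resembles the grids of batched bandits [14]. Other advantages of interaction under LDP appear in [4, 6, 11].

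## 7 Conclusion

Under local differential privacy, the cost of finding many minima is governed by the tail spread of the copula. It ranges from the cost of one minimum to $d$ times that cost, and a single one-bit mechanism adapts to the whole range. Our results concern i.i.d. data and $\epsilon\le1$, and we have not optimized logarithmic factors. In particular, we do not know whether the factor $\ln 2d$ in the error is necessary.

## A Examples of Tail Spread

**Example 1 (Pairwise bounds).** Suppose $\mathbb P(U_i\le\gamma,U_j\le\gamma)\le\chi\gamma$ for all $i\ne j$. Then $K=|S_\gamma\cap T|$ satisfies $\mathbb EK=|T|\gamma$ and $\mathbb EK^2\le|T|\gamma(1+(d-1)\chi)$. Hölder's inequality gives $(\mathbb EK)^3\le(\mathbb E\sqrt K)^2\,\mathbb EK^2$, so
$$\kappa(\gamma)\ge\frac{\gamma}{\sqrt{1+(d-1)\chi}}.$$
Taking $\chi=1$ proves the left side of (1). For the right side, take $T$ to be a singleton, or take $T=[d]$ and apply Jensen's inequality. For pairwise independent ranks we may take $\chi=\gamma$, which gives
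$$\kappa(\gamma)\ge2^{-1/2}\min\{\gamma,\sqrt{\gamma/d}\}.\tag{4}$$

**Example 2 (Exchangeable copulas).** By symmetry,
$$\mathbb E\sqrt{|S_\gamma\cap T|}\ \ge\ \mathbb E\frac{|S_\gamma\cap T|}{\sqrt{|S_\gamma|}}\ =\ \frac{|T|}d\,\mathbb E\sqrt{|S_\gamma|}.$$
Hence $\kappa(\gamma)=\mathbb E\sqrt{|S_\gamma|}/d$. For the comonotone copula this equals $\gamma/\sqrt d$.

**Example 3 (Equicorrelated Gaussian copula).** Let $U_j=\Phi(-\sqrt\rho\,W-\sqrt{1-\rho}\,\xi_j)$, where $W,\xi_1,\dots,\xi_d$ are independent standard normal variables with distribution function $\Phi$. Given $W$, the events $U_j\le\gamma$ are independent with a common probability $q(W)$. By Examples 1 and 2, $\kappa(\gamma)$ is within a factor $\sqrt2$ of $\mathbb E\min\{q(W),\sqrt{q(W)/d}\}$.

Take $d=\lfloor n^\delta\rfloor$ and $\gamma=n^{-g}$ with $g>0$. The variable $W/\sqrt{2\ln n}$ has density $n^{-w^2+o(1)}$ at $w$. At that value, the Gaussian tail estimate gives $q(W)=n^{-y^2+o(1)}$, where $y=(\sqrt g-\sqrt\rho\,w)_+/\sqrt{1-\rho}$. Both estimates are uniform for bounded $w$, and the range $|w|>w_0$ has probability at most $2n^{-w_0^2}$. Integrating over $w$ yields $\kappa(n^{-g})=n^{-I(g)+o(1)}$, where
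$$I(g)=\min\Big\{w^2+\max\big(y^2,\tfrac{y^2+\delta}2\big):\ \sqrt\rho\,w+\sqrt{1-\rho}\,y\ge\sqrt g\Big\}.\tag{5}$$
Rescaling $(w,y)$ shows that $I$ is continuous and strictly increasing, with $I(0)=\delta/2$ and $I(g)\to\infty$.

## B Analyses of Algorithm 2

### B.1 Utility Analysis

**Lemma 1.** *The answer $\hat v$ to a query $v$ satisfies, for each coordinate $j$ and each $t>0$,*
$$\mathbb P\big(|\hat v_j-\mathbb Ev_j(X)|>t\big)\le2\exp(-M\epsilon^2t^2/60).$$

*Proof.* The records are unbiased, because $\|v\|_2\,\mathbb E[G\operatorname{sign}\langle G,v\rangle]=\sqrt{2/\pi}\,v$. Let $W=zG_j$, so that $|W|=|G_j|$, and let $W'$ be an independent copy. By symmetrization and convexity,
$$\mathbb Ee^{\eta(W-\mathbb EW)}\le\mathbb E\cosh(\eta(W-W'))\le\mathbb E\cosh(2\eta W)=e^{2\eta^2}.$$
The Chernoff bound gives the tail $2\exp(-Mt^2\tanh^2(\epsilon/2)/4\pi)$. Finally, $\tanh(\epsilon/2)\ge0.46\epsilon$ for $\epsilon\le1$. ∎

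The hypothesis of Theorem 2 implies $\sigma\le1/4$, hence $N\ge J$ and $M\ge N/2J$. Algorithm 2 makes $J$ queries, each to fresh users. Apply Lemma 1 conditionally on the past and take a union bound. With probability at least $1-e^{-h}$, every coordinate of every answer is within $\sigma$ of its mean.

Fix a run in which this happens. In the next two lemmas, expectations refer only to an independent draw of $(U,X)$. Let $\theta_j=c(x_{\min,j})$.

**Lemma 2.** *The output $\ell$ of a sweep with cursors $a$ satisfies, for all $j$,*
$$\ell_j\ge\theta_j\qquad\text{and}\qquad\mathbb E\,\frac{\mathbf 1\{c(X_j)<\min(a_j,\ell_j)\}}{\sqrt{|A(X)|}}\le2\sigma.$$

*Proof.* Let $\mu_j(k)$ be the displayed expectation with $k$ in place of $\ell_j$. Either $\ell_j=0$, in which case $\mu_j(\ell_j)=0$, or the estimate of $\mu_j(\ell_j)$ was at most $\sigma$. This proves the second claim.

At termination $u_j=\ell_j+1$. If $u_j=2^L$, the first claim is immediate. Otherwise the estimate of $\mu_j(u_j)$ exceeded $\sigma$, so $\mu_j(u_j)>0$. Then $c(X_j)\le\ell_j$ with positive probability, and so $\theta_j\le\ell_j$. ∎

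**Lemma 3.** *Suppose that $\kappa(\gamma)\ge4\sigma$, and that some $s$ in the outer loop satisfies $c(F_j^*(\gamma))\le\theta_j+s$ for all $j$. Then, at termination, $\theta_j\le m_j\le\theta_j+Rs$ for all $j$.*

*Proof.* The left inequality follows from Lemma 2. Write $\kappa=\kappa(\gamma)$ and consider the $R$ sweeps made with this $s$. Let $a^0$ be the initial cursors, let $\ell^t$ be the output of sweep $t$, and let $a^t_j=\min(a^{t-1}_j,\ell^t_j)-s$. Define
$$T_t=\{j:a_j^t>\theta_j\},\qquad A_t=\{j:c(X_j)<a_j^t\},\qquad B_t=\{j\in T_t:c(X_j)<a_j^t+s\}.$$
The set $T_t$ does not depend on $X$. Almost surely, for $t\ge1$,
$$A_t\subseteq B_t\subseteq A_{t-1},\qquad S_\gamma\cap T_t\subseteq B_t.\tag{6}$$
The first two inclusions follow from $c(X_j)\ge\theta_j$ and $a_j^t+s\le a_j^{t-1}$. For the last, if $U_j\le\gamma$ and $j\in T_t$, then $c(X_j)\le c(F_j^*(\gamma))\le\theta_j+s<a_j^t+s$.

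Put $\beta_t=\mathbb E\sqrt{|B_t|}$. By (6) and Definition 1, $\beta_t\ge\kappa|T_t|$. Summing Lemma 2 over $j\in T_t$ gives
$$\mathbb E\frac{|B_t|}{\sqrt{|A_{t-1}|}}\ \le\ 2\sigma|T_t|\ \le\ \frac{\kappa|T_t|}2\ \le\ \frac{\beta_t}2.\tag{7}$$
For $t=1$, this implies $\beta_1\le\mathbb E|B_1|\le\kappa d^{3/2}/2$. For $t\ge2$, the Cauchy–Schwarz inequality, (6) and (7) give
$$\beta_t^2\ \le\ \mathbb E\frac{|B_t|}{\sqrt{|A_{t-1}|}}\cdot\mathbb E\sqrt{|A_{t-1}|}\ \le\ \frac{\beta_t\beta_{t-1}}2,$$
so $\beta_t\le\beta_{t-1}/2$. Consequently,
$$\kappa|T_R|\le\beta_R\le\kappa d^{3/2}2^{-R}<\kappa,$$
and $T_R$ is empty. Therefore $\theta_j\ge a_j^R\ge\min_t\ell_j^t-Rs\ge m_j-Rs$ for every $j$. ∎

### B.2 Privacy Analysis

Each user sends at most one bit. Whatever the data and the history, each value of this bit has probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. Hence Algorithm 2 is $\epsilon$-LDP, as is any mechanism that consists of queries to disjoint groups.

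## C Proofs

### C.1 Proof for Hardness

*Proof of Theorem 1.* By Example 2, $\kappa(\gamma)=\gamma/\sqrt d$. Apply Theorem 3, proved in Appendix C.3, with $\gamma=\sqrt{d/n}/140$. ∎

### C.2 Proof for Upper Bounds

*Proof of Theorem 2.* Privacy was shown in Appendix B.2. Let $\tau=(\gamma/C)^{1/\alpha}$. The error never exceeds $2$, so we may assume $\tau\le1$.

Let $s$ be the least power of two with $s\ge\max\{1,2^{L-1}\tau\}$. It occurs in the outer loop, and $s\le\max\{1,2^L\tau\}$. By (3),
$$c(F_j^*(\gamma))-\theta_j\le\lceil2^{L-1}\tau\rceil\le s.$$
Cells have width $2^{1-L}$. By Lemma 3, with probability at least $1-e^{-h}$,
$$\max_j|\tilde x_j-x_{\min,j}|\le2^{1-L}Rs+2^{-L}\le3R\max\{\tau,2^{-L}\}.$$
The remaining event contributes at most $2e^{-h}$. ∎

*Proof of Corollaries 1 and 2.* Take $c_1$ and $c_2$ large enough. By (1), either hypothesis implies $d\le n$ and $\gamma\ge n^{-1/2}$. Then $n\sigma^2$ is $O(\ln(2d)\ln^3n)$ in the first case and $O(\ln(2d)\ln^6n)$ in the second, so $\kappa(\gamma)\ge4\sigma$. Moreover,
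$$(\gamma/C)^{1/\alpha}\ge n^{-1/\alpha}\ge2^{-L}\ge e^{-h}.$$
Theorem 2 gives the claims. ∎

*Proof of Corollary 3.* Let $s_-=1/(140\sqrt n)$ and $s_+=4\sigma=\tilde O(n^{-1/2})$. Whenever a value of $\gamma$ chosen for an upper bound exceeds $1$, use $\mathrm{Err}\le2$ instead.

For part 1, (1) shows that Theorem 3 applies to every copula with $\gamma=\max\{s_-,ds_-^2\}$. By (4), Theorem 2 applies to pairwise independent ranks with $\gamma=\max\{\sqrt2s_+,2ds_+^2\}$.

For part 2, (1) shows that Theorem 2 applies to every copula with $\gamma=s_+\sqrt d$. Theorem 1 gives the lower bound.

For part 3, let $g^*$ solve $I(g^*)=1/2$ in (5). For large $n$, Theorem 2 applies with $\gamma=n^{-g}$ for any fixed $g\in(0,g^*)$, and Theorem 3 applies for any fixed $g>g^*$. It remains to compute $\sqrt{g^*}$, the maximum of $\sqrt\rho\,w+\sqrt{1-\rho}\,y$ subject to
$$w^2+y^2\le\tfrac12,\qquad2w^2+y^2\le1-\delta.$$

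- Under the first constraint alone, the maximizer has $(w^2,y^2)=\frac12(\rho,1-\rho)$. It satisfies the second exactly when $\delta\le\frac{1-\rho}2$.
- Under the second alone, the maximizer has $(w^2,y^2)=\frac{1-\delta}{4-2\rho}(\rho,4-4\rho)$. It satisfies the first exactly when $\delta\ge\frac{2-2\rho}{4-3\rho}$.
- In between, both constraints are tight, so $(w^2,y^2)=(\frac12-\delta,\delta)$.

Substitution gives the three formulas. ∎

### C.3 Proof for Lower Bound

The idea is to give the aggregator a small non-private sample. It will reveal few of the minima, yet predict the mean of any fixed bounded function well. The next lemma shows that the private transcript then adds little information.

**Lemma 4.** *Let $b$ be a random variable with finitely many values. Let $Z$ be the transcript of an $\epsilon$-LDP mechanism on i.i.d. data from $P_b$, and let $Y$ be conditionally independent of $Z$ given $b$. Suppose that a probability measure $\hat P_Y$, determined by $Y$, satisfies*
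$$\mathbb E\big[(P_bf-\hat P_Yf)^2\mid b\big]\le V$$
*for every $b$ and every fixed measurable $f$ with values in $[0,1]$. Then $I(b;Z\mid Y)\le3nV$.*

*Proof.* For a data distribution $P$, write $P^Z$ for the law of the transcript. Its density is $\prod_iP\lambda_i(z,\cdot)$.

Given another data distribution $Q$, let $\rho_i=Q\lambda_i/P\lambda_i$. This is the likelihood ratio obtained by drawing only user $i$ from $Q$, so it has mean $1$ under $P^Z$. We have $-\ln\rho\le1-\rho+(1-\rho)^2/\rho$ for $\rho>0$. Together with (2), this gives
$$\mathrm{KL}(P^Z\|Q^Z)\le\sum_i\mathbb E_{P^Z}\frac{(P\lambda_i-Q\lambda_i)^2}{P\lambda_i\cdot Q\lambda_i}\le3\epsilon^2\sum_i\mathbb E_{P^Z}(Pf_{i,Z}-Qf_{i,Z})^2.$$

Conditional mutual information is at most the expected divergence to any reference law determined by $Y$. Thus
$$I(b;Z\mid Y)\le\mathbb E\,\mathrm{KL}(P_b^Z\|\hat P_Y^Z)\le3\epsilon^2\sum_i\mathbb E(P_bf_{i,Z}-\hat P_Yf_{i,Z})^2.$$
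Given $b$, the function $f_{i,Z}$ is independent of $Y$. Each summand is therefore at most $V$. ∎

*Proof of Theorem 3.* Write $\kappa=\kappa(\gamma)$ and $\tau=(\gamma/C)^{1/\alpha}$. Let $T$ attain the minimum in Definition 1, and put $t=|T|$.

**The marginals.** Define
$$Q_0(u)=-1+(u/C)^{1/\alpha},\qquad Q_1(u)=\begin{cases}\frac12\big(Q_0(u)+Q_0(\gamma)\big),&u\le\gamma,\\Q_0(u),&u>\gamma.\end{cases}$$
Both are continuous, strictly increasing quantile functions with values in $[-1,1]$, and both satisfy (3). Their minima are $-1$ and $-1+\tau/2$.

Draw $b$ uniformly from $\{0,1\}^T$, and set $b_j=0$ for $j\notin T$. Let $P_b$ be the law of $\phi_b(U)=(Q_{b_j}(U_j))_{j\in[d]}$. It has the prescribed copula. The vector $\phi_b(U)$ depends on $b$ only through the bits indexed by $S_\gamma\cap T$.

**The auxiliary sample.** For integers $i\ge0$ with $4^i\le t$, let $E_i$ be the event $4^i\le|S_\gamma\cap T|<4^{i+1}$, and let $p_i$ be its probability. By the choice of $T$,
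$$\sum_ip_i2^i\le\kappa t.\tag{8}$$
For each $i$, draw
$$n_i=\Big\lfloor\frac{p_i}{16\kappa\,2^i}\Big\rfloor$$
copies of $U$ conditioned on $E_i$, independently of each other, of $b$ and of $Z$. Let $Y$ consist of these copies and, for each copy, the bits of $b$ indexed by its set $S_\gamma\cap T$.

By (8), at most $\sum_in_i4^{i+1}\le t/4$ bits are revealed. The other bits remain independent and uniform, so
$$H(b\mid Y)\ge\tfrac34t\ln2.\tag{9}$$

**The reference distribution.** Define $\hat P_Y$ as follows. For each $i$ with $n_i\ge1$, put mass $p_i/n_i$ at the image under $\phi_b$ of each copy drawn from $E_i$. Add the law of $\phi_0(U)$ restricted to the complement of the union of these events. The result is a probability measure determined by $Y$.

Fix $b$ and a function $f$ with values in $[0,1]$. Whenever $n_i\ge1$, we have $n_i\ge p_i/(32\kappa2^i)$. Hence, by (8),
$$\operatorname{Var}(\hat P_Yf\mid b)\le\sum_{i:\,n_i\ge1}\frac{p_i^2}{4n_i}\le8\kappa\sum_ip_i2^i\le8\kappa^2t.$$
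When $S_\gamma\cap T$ is empty, $\phi_b(U)=\phi_0(U)$. So only the events with $n_i=0$ contribute bias, and its absolute value is at most
$$\sum_{i:\,n_i=0}p_i\le16\kappa\sum_{i:\,4^i\le t}2^i\le32\kappa\sqrt t.$$
Lemma 4 therefore applies with $V=1032\kappa^2t$. It gives
$$I(b;Z\mid Y)\le3096\,n\kappa^2t\le\frac{3096}{140^2}\,t<\tfrac14t\ln2.$$

**The error.** Combining this bound with (9), we get $H(b\mid Z)\ge H(b\mid Z,Y)\ge\frac12t\ln2$.

Guess $b_j=1$ when $\tilde x_j\ge-1+\tau/4$, and $b_j=0$ otherwise. Let $\bar e$ be the probability of a wrong guess, averaged over $j\in T$. Fano's inequality and the concavity of the binary entropy $h_2$ give $H(b\mid Z)\le t\,h_2(\bar e)$. Since $h_2(1/10)<\frac12\ln2$, it follows that $\bar e>1/10$.

A wrong guess means an error of at least $\tau/4$ in that attribute. So the average of $\mathrm{Err}$ over $b$ is at least $\tau/40$. ∎

### C.4 Proof for the Number of Rounds

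Let $r_0=\lceil\log_2\ln n\rceil$. For $r\ge r_0$ we have $(n/d)^{2^{-r}}\le e$. In this range the lower bound of Theorem 4 follows from Corollary 3, and the upper bound follows from the case $r=r_0$. We may therefore assume $r\le r_0$.

*Proof of the upper bound in Theorem 4.* Take $L=h=\lceil\ln^2n\rceil$. We first carry out a sweep in one round, using $L$ groups of $\lfloor N/rL\rfloor$ users. For $l=0,\dots,L-1$, query the vector with entries
$$\mathbf 1\{j\in A(x),\ c(x_j)\in I\}\big/\sqrt{|A(x)|},$$
indexed by $j\in[d]$ and the dyadic blocks $I$ of $2^l$ cells. This vector has norm at most $1$.

For $k<2^L$, the quantity $\mu_j(k)$ in the proof of Lemma 2 is a sum of the means of at most $L$ such entries. Put
$$\bar\sigma=L\sqrt{120\,rL\big(h+\ln(rd\,2^{L+2})\big)/n},\qquad\zeta=8d\bar\sigma^2.$$
If $\zeta\ge1$, the claim follows from $\mathrm{Err}\le2$, so assume $\zeta<1$. By Lemma 1, with probability at least $1-e^{-h}$, all the values $\mu_j(k)$ in $r$ successive sweeps are estimated within $\bar\sigma$. The aggregator runs each binary search on these estimates with threshold $\bar\sigma$. Lemma 2 then holds with $\bar\sigma$ in place of $\sigma$.

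Start with $a_j^0=2^L$, perform $r$ sweeps with updates $a_j^t=\min(a_j^{t-1},\ell_j^t)$, and output the midpoints of the cells $a_j^r$. Let $A_t=\{j:c(X_j)<a_j^t\}$ and $\pi_t=\max_j\mathbb P(j\in A_t)$. By Lemma 2, independence and Jensen's inequality,
$$2\bar\sigma\ \ge\ \mathbb P(j\in A_t)\,\mathbb E\big(1+|A_{t-1}\setminus\{j\}|\big)^{-1/2}\ \ge\ \frac{\mathbb P(j\in A_t)}{\sqrt{1+d\pi_{t-1}}}.$$
Thus $\pi_t^2\le\max\{8\bar\sigma^2,\zeta\pi_{t-1}\}$. Induction from $\pi_0=1$ gives
$$\pi_r\le\bar\pi:=\max\{\sqrt8\,\bar\sigma,\ \zeta^{1-2^{-r}}\}<1.$$
The left endpoint of cell $a_j^r$ is therefore at most $F_j^*(\gamma)$ for every $\gamma\in(\bar\pi,1]$. Also $a_j^r\ge\theta_j$. By (3),
$$\mathrm{Err}\le(\bar\pi/C)^{1/\alpha}+2^{-L}+2e^{-h}.$$
Since $\bar\sigma=\tilde O(n^{-1/2})$, the claim follows. ∎

*Proof of the lower bound in Theorem 4.* The term $n^{-1/2}$ follows from Corollary 3. For the other term, set
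$$\eta=\frac d{164\cdot4^r(r+2)\,n},\qquad\gamma_t=\tfrac12(2\eta)^{1-2^{-t}},\qquad\tau=(\gamma_r/C)^{1/\alpha}.$$
Then $\frac12=\gamma_0>\dots>\gamma_r$ and $\gamma_t^2=\eta\gamma_{t-1}$.

Draw $p_1,\dots,p_d$ independently and uniformly from $\{\gamma_0,\dots,\gamma_r,0\}$. Given $p$, let the attributes be independent, with $X_j=-1$ with probability $p_j$ and $X_j=-1+\tau$ otherwise. All these marginals are $(\alpha,C)$-fat.

Choose $j$ uniformly from $[d]$. Let $H_t$ consist of $j$, the parameters $p_{-j}$ of the other attributes, and the transcript of the first $t$ rounds. Write $\mathbb P_q^t$ for its law given $p_j=q$, and $\mathbb E_q$ for the corresponding expectation. Define
$$\delta_t=\max_{q\in\{\gamma_t,\dots,\gamma_r\}}\mathrm{TV}(\mathbb P_q^t,\mathbb P_0^t).$$
We have $\delta_0=0$. We will prove that
$$\delta_t\le2\delta_{t-1}+2^{-r-1}.\tag{10}$$

**Attributes at level $\gamma_{t-1}$.** The first $t$ rounds form an $\epsilon$-LDP mechanism. Let $\lambda_i^t$ and $f_i^t$ be its functions in (2). Let $\Delta_{ij}$ be the difference between the means of $f_i^t(X)$ with $X_j$ set to $-1$ and to $-1+\tau$, the other attributes being drawn according to $p_{-j}$. It is a function of $H_t$.

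For each fixed transcript and each $p$, Bessel's inequality gives
$$\sum_{k=1}^dp_k(1-p_k)\Delta_{ik}^2\le\operatorname{Var}f_i^t(X)\le\tfrac14.$$
Take expectations and keep only the terms with $p_k=\gamma_{t-1}$. This gives
$$\mathbb E_{\gamma_{t-1}}\Delta_{ij}^2\le\frac{r+2}{2d\gamma_{t-1}}.\tag{11}$$

**The information in round $t$.** Fix $q\in\{\gamma_t,\dots,\gamma_r\}$. Let $P_q$ be the data distribution with parameters $p_{-j}$ and $p_j=q$, and put $\rho_i^t=P_q\lambda_i^t/P_0\lambda_i^t$. By (2),
$$e^{-1}\le\rho_i^t\le e,\qquad(\rho_i^t-1)^2\le3\epsilon^2q^2\Delta_{ij}^2.$$
Given $H_{t-1}$ and $p_j$, the messages of round $t$ are independent, by the factorization. The likelihood ratio of the message of user $i$, between $p_j=q$ and $p_j=0$, is $\rho_i^t/\rho_i^{t-1}$. The corresponding conditional $\chi^2$ divergence is
$$\frac{\operatorname{Var}_0(\rho_i^t\mid H_{t-1})}{(\rho_i^{t-1})^2}\ \le\ 3e^2\epsilon^2q^2\,\mathbb E_0[\Delta_{ij}^2\mid H_{t-1}]\ \le\ 3e^4\epsilon^2q^2\,\mathbb E_{\gamma_{t-1}}[\Delta_{ij}^2\mid H_{t-1}].$$
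For the last step, $\Delta_{ij}$ depends on round $t$ only through the message of user $i$. The conditional laws of that message under $0$ and $\gamma_{t-1}$ have density ratio between $e^{-2}$ and $e^2$.

Let $D(H_{t-1})\in[0,1]$ be the total variation distance between the conditional laws of round $t$ under $q$ and under $0$. Use $\mathrm{KL}\le\chi^2$ for each user, sum over the users, and apply Pinsker's and Jensen's inequalities. By (11) and $3e^4<164$,
$$\mathbb E_{\gamma_{t-1}}D\le\sqrt{\frac{41\,n(r+2)\gamma_t^2}{d\gamma_{t-1}}}=2^{-r-1}.$$
Since $0\le D\le1$, it follows that $\mathbb E_0D\le2^{-r-1}+\delta_{t-1}$. Also,
$$\mathrm{TV}(\mathbb P_q^t,\mathbb P_0^t)\le\mathrm{TV}(\mathbb P_q^{t-1},\mathbb P_0^{t-1})+\mathbb E_0D\le\delta_{t-1}+\mathbb E_0D.$$
This proves (10).

**The error.** By (10), $\delta_r<1/2$. The minimum of attribute $j$ is $-1$ when $p_j=\gamma_r$, and $-1+\tau$ when $p_j=0$. Therefore
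$$\mathbb E_{\gamma_r}|\tilde x_j+1|+\mathbb E_0|\tilde x_j+1-\tau|\ge\tau(1-\delta_r)\ge\tau/2,$$
and some choice of $p$ has $\mathrm{Err}\ge\tau/4$. Finally,
$$\gamma_r\ge\frac{(d/n)^{1-2^{-r}}}{164\cdot4^r(r+2)},$$
and the denominator is polylogarithmic in $n$ because $r\le r_0$. ∎
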